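# Stochastic Approximation with Smooth Dynamics and a Non-smooth Lyapunov Function: Sharp Exponents for Deterministic Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the mean ODE of a stochastic approximation scheme has a Lyapunov function $V$ of growth $\|x\|^a$ with $\dot V\le-\gamma V^c$, and put $d=a(c-1)/2+1$. Nguyen and Maguluri obtained the mean-square rate $k^{-1/(2d-1)}$ for smooth $V$ and $k^{-1/(3d-1)}$ for non-smooth $V$, and asked how far the second rate can be improved. We find the sharp exponent when $d>3/2$, the vector field has a locally Lipschitz Jacobian, and the step sizes form a fixed deterministic sequence. It is $1/(3d-5/2)$. Projected iterates attain this rate. For every larger exponent we give an explicit system in $\mathbb R^7$, with standard Gaussian noise, on which no such sequence attains it. The system is polynomial when $d$ is an integer, so the loss caused by a non-smooth Lyapunov function persists however smooth the dynamics are. For polynomially decaying step sizes, the lower bound also holds after Polyak–Ruppert averaging.

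## 1 Introduction

A nonlinear stochastic control system under a fixed feedback law can be written as
$$x_{k+1}=x_k+\alpha_k\big(F(x_k)+w_k\big),\tag{1}$$
where $F$ is the closed-loop vector field, $w_k$ is noise and $\alpha_k>0$ is the step size. This is the stochastic approximation (SA) recursion. We place the target state at the origin and ask how quickly $\mathbb E\|x_k\|^2$ can decay.

Nguyen and Maguluri [1] study this question through a Lyapunov function of the ODE $\dot x=F(x)$ that satisfies
$$V(x)\asymp\|x\|^a,\qquad \dot V\le-\gamma V^c .$$
The system is called sub-exponentially stable when $c>1$. Let $d=a(c-1)/2+1$. To reach mean-square error $\varepsilon$, their bounds need $O(\varepsilon^{-(2d-1)})$ samples if $V$ has quadratic growth and a Lipschitz gradient, and $O(\varepsilon^{-(3d-1)})$ samples if $V$ is only locally Lipschitz. They expected the second bound to be loose and left the tight one open. They also suggested iterate averaging as a way to avoid tuning the step size.

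There are two different sources of non-smoothness here. A kink in $F$ is known to turn mean-zero noise into a large bias. A kink in $V$ does not appear in (1) at all. One might therefore expect the smooth rate whenever $F$ is smooth. We show that this fails even for cubic polynomials, and we find the correct exponent.

### 1.1 Main contributions

**Results:** Let $d>3/2$. We use the noise and Lyapunov assumptions of [1], recalled in Section 2.

1. If $F$ has a locally Lipschitz Jacobian, projected SA has sample complexity $O(\varepsilon^{-(3d-5/2)})$ (Theorem 1).
2. For every $\beta>1/(3d-5/2)$ there is such a system in $\mathbb R^7$, with i.i.d. Gaussian noise, on which no deterministic step-size sequence gives $\mathbb E\|x_k\|^2=O(k^{-\beta})$. For integer $d$ it is polynomial of degree $2d-1$ (Theorem 2).
3. For step sizes $\alpha/(k+K)^\xi$, the exponent in Theorem 1 is sharp for each $\xi$ that it covers, and Polyak–Ruppert averaging does not improve it (Theorem 3).

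| Setting | Samples | Best rate for $d=2$ |
|---|---|---|
| Smooth $V$ [1] | $\varepsilon^{-(2d-1)}$ | $k^{-1/3}$ |
| Non-smooth $V$ [1] | $\varepsilon^{-(3d-1)}$ | $k^{-1/5}$ |
| Non-smooth $V$, smooth $F$ (here, sharp exponent) | $\varepsilon^{-(3d-5/2)}$ | $k^{-2/7}$ |

The two exponents of [1] differ by $d$. Our examples show that at most $3/2$ of this difference can be removed. For integer $d$ they also show that, once the Jacobian is Lipschitz, further regularity of $F$ does not improve the worst-case exponent.

**Methodology:** For the upper bound we use the time-varying Moreau envelope of [1], taken in an inner product adapted to the Jacobian at the origin. For the lower bound we build a quadratic vector field whose trajectories move back and forth between two saddles. Each passage near a saddle amplifies a small disturbance of either sign, and the state gains energy roughly in proportion to the absolute value of that disturbance. In this way a polynomial flow acts on the noise like a kink.

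### 1.2 Relevant literature

SA goes back to Robbins and Monro [2], and its relation to the mean ODE is developed in [3, 4]. Moreau envelopes entered its finite-sample analysis in [5]; see [6] for a recent survey. The closest work is [1], whose bound is the best we know of for non-smooth sub-exponential stability. Minimax lower bounds for scalar root finding at a degenerate root appear in [7]. In one dimension $x^2$ is a Lyapunov function, so those bounds do not separate the smooth and non-smooth cases.

With a constant step size $\alpha$, smooth strongly convex problems have bias of order $\alpha$ [8]. Non-differentiable contractions can have bias of order $\sqrt\alpha$ [9, 10]. The mean-square lower bound for two-time-scale SA in [11] also uses a non-differentiable drift. Our example produces an outward drift of order nearly $\sqrt\alpha$ from a polynomial field.

The construction borrows from dynamical systems. Invariant subspaces make heteroclinic cycles robust [12], and small noise near such cycles leads to logarithmic passage times and power-law exit distributions [13, 14]. Our energy-conserving quadratic terms include the "pump" and "amplifier" gates used by Tao [15]. We need estimates for irregular step sizes over an infinite horizon, so we prove them directly. Finally, stable polynomial systems without polynomial Lyapunov functions are known [16]. Corollary 1 gives a different obstruction, which concerns Lyapunov functions of quadratic growth.

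### 1.3 Paper organization

Section 2 fixes the model. Section 3 states the upper bound, the example and the lower bounds. Section 4 explains the ideas, and Section 5 lists open questions. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean. For a locally Lipschitz $V$, the Clarke gradient $\partial V(x)$ is the convex hull of the limits of $\nabla V(x')$ as $x'\to x$. Any null set of points $x'$ may be omitted in forming these limits [17, Theorem 2.5.1].

The history up to and including $x_k$ is $\mathcal F_k$. The Polyak–Ruppert average [18] is $\bar x_k=\frac1k\sum_{l=1}^kx_l$. The letter $C$ denotes a constant that may change from line to line. We set
$$d=\frac{a(c-1)}2+1,\qquad p=2d-1,\qquad \xi_*=\frac{4d-3}{6d-5}=\frac{2p-1}{3p-2}.$$

### 2.2 System model and general assumptions

As in [1], we allow a projection step. The recursion in $\mathbb R^n$ is
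$$x_{k+1}=\Pi\big(x_k+\alpha_k(F(x_k)+w_k)\big),\tag{2}$$
where $\Pi$ is measurable and the $\alpha_k>0$ are deterministic.

**Assumption 1** (Noise). $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\mathbb E[\|w_k\|^2\mid\mathcal F_k]\le A+B\|x_k\|^2$.

**Assumption 2** (Lyapunov function). There are a locally Lipschitz $V$, exponents $a,c\ge1$ and constants $C_1,C_2,G,\gamma>0$ such that, for all $x\ne0$ and $g\in\partial V(x)$,
$$C_1\|x\|^a\le V(x)\le C_2\|x\|^a,\qquad \|g\|\le G\|x\|^{a-1},\qquad \langle g,F(x)\rangle\le-\gamma V(x)^c .$$

**Assumption 3** (Smooth dynamics). $F(0)=0$, and $F$ has a locally Lipschitz Jacobian.

**Assumption 4** (Projection). The map $\Pi$ takes values in a compact neighborhood $\mathcal B$ of $0$ that contains $x_0$, and is the identity on $\mathcal B$. For some $\lambda_0<1$, $V(\Pi x)\le\lambda_0V(x)$ for all $x\notin\mathcal B$.

Assumptions 1 and 2 are those of [1, Section 3.4]. The projection routine of [1] satisfies Assumption 4. Assumption 3 is the additional one. We do not assume that $V$ is convex.

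The lower bounds do not need Assumption 4. They only need to exclude a projection that places the state on the target. Call $\Pi$ **admissible** if there is $r_*>0$ such that $\Pi x=x$ when $\|x\|\le r_*$ and $\|\Pi x\|\ge r_*$ otherwise. The identity is admissible. So are Euclidean projection and the routine of [1], for balls centered at $0$.

## 3 Main Results

### 3.1 Finite-sample bounds for smooth systems

**Theorem 1.** *Suppose that Assumptions 1–4 hold with $d\ge3/2$. Let $\alpha_k=\alpha/(k+K)^\xi$ with $\alpha>0$, $K\ge1$ and $0<\xi\le\xi_*$. There is a constant $C$ such that, for all $k\geq 0$,*
$$\mathbb E\|x_k\|^2\le C\,(k+K)^{-\xi/(2d-3/2)} .$$
*For $\xi=\xi_*$ the bound is $C(k+K)^{-1/(3d-5/2)}$.*

**Discussion of step sizes:** For small $\xi$, the rates in [1] are $k^{-\xi/d}$ for smooth $V$ and $k^{-\xi/(2d)}$ for non-smooth $V$. Theorem 1 lies between them, and it agrees with the smooth rate at $d=3/2$. It needs no lower bound on $\alpha$, even at $\xi=\xi_*$.

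### 3.2 A polynomial system with a non-smooth Lyapunov function

Fix $d>3/2$, so that $p>2$, and let $\theta\in(0,1]$. For $X=(s,b,\omega,u,v,h)\in\mathbb R^6$, let $\dot X=Q(X)$ be the quadratic system
$$
\begin{aligned}
\dot s&=\theta\,(b^2+\omega^2+u^2+v^2+h^2-2bs), &\qquad \dot u&=(2\omega-\theta s)\,u,\\
\dot b&=\theta\,(2s^2-bs-\omega^2), & \dot v&=-(\omega+\theta s)\,v,\\
\dot\omega&=v^2-2u^2+\theta\,(b-s)\,\omega, & \dot h&=\theta\,(uv/10-sh).
\end{aligned}\tag{3}
$$
For $x=(X,y)\in\mathbb R^7$ define
$$F_\theta(X,y)=\big(Q(X)-\|X\|^{p-1}X,\ -|y|^{p-1}y\big).\tag{4}$$
This field satisfies Assumption 3. It is a polynomial of degree $2d-1$ when $d$ is an integer.

**Proposition 1.** *The field $F_\theta$ satisfies Assumption 2 with $a=2$ and $c=d$. The function $V$ and the constants do not depend on $\theta$.*

### 3.3 Lower bounds

In the next two theorems, $F=F_\theta$, the $w_k$ are i.i.d. $\mathcal N(0,I_7)$, the initial point is arbitrary, and $\Pi$ is any admissible map.

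**Theorem 2.** *Let $d>3/2$ and $\beta>1/(3d-5/2)$. There is $\theta_0=\theta_0(d,\beta)>0$ such that, for $\theta\le\theta_0$ and every deterministic sequence of positive step sizes,*
$$\limsup_{k\to\infty}\,k^\beta\,\mathbb E\|x_k\|^2=\infty .$$

The sequence need not be monotone or square-summable. For the usual step sizes we obtain more.

**Theorem 3.** *Let $d>3/2$ and $\varepsilon>0$. There is $\theta_0=\theta_0(d,\varepsilon)>0$ such that the following holds for $\theta\le\theta_0$. If $\alpha_k=\alpha/(k+K)^\xi$ with $\alpha>0$, $K\ge1$ and $0<\xi\le1$, then there is a constant $C$ such that, for all large $k$,*
$$\min\big\{\mathbb E\|x_k\|^2,\ \mathbb E\|\bar x_k\|^2\big\}\ge C^{-1}\,k^{-\frac{\min(\xi,\xi_*)}{2d-3/2}-\varepsilon}.$$

**Discussion of averaging:** On an event of positive probability, the iterates eventually stay in a cone on one side of the origin. Their errors then cannot cancel in an average.

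The non-smoothness of $V$ in Proposition 1 cannot be avoided.

**Corollary 1.** *Let $d>3/2$ and let $\theta$ be sufficiently small. On no neighborhood of $0$ is there a function $U\asymp\|x\|^2$ with Lipschitz gradient and $\langle\nabla U,F_\theta\rangle\le0$.*

## 4 Proof outlines

This section is informal and ignores logarithms.

**Step 1 (Smoothing the Lyapunov function):** Stability makes the linear part of $F$ dissipative in some inner product. At distance $r$ from the origin, the rest of $F$ has Lipschitz constant $O(r)$. A Moreau envelope with parameter $\mu$ therefore changes the drift by $O(\mu r^3)$. The available drift is $r^{p+1}$, so we can take $\mu=r^{p-2}$. The noise term $\alpha/\mu$ is affordable when $\alpha=r^{2p-1}$. Halving the distance takes ODE time $r^{1-p}$, and hence $r^{-(3p-2)}$ steps.

**Step 2 (Turning noise into energy):** For $\theta=0$, the variables $(\omega,u,v)$ in (3) form a conservative system similar to a free rigid body. The coordinate $u$ is unstable when $\omega>0$, and a burst of $u$ makes $\omega$ negative. Then $v$ is unstable, and a burst of $v$ makes $\omega$ positive again. The quantity $|u|v^2$ is conserved. The variables $(s,b)$ damp it slowly and return the absorbed energy to $\omega$.

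During a burst of $v$, noise of relative size $\delta$ makes $|u|v^2$ of order $\delta$. During the next burst of $u$ we then have $|uv|\approx\sqrt\delta$. This forces $h$, and the relative energy gain is $h^2\approx\delta^{1+O(\theta)}$. A smooth Lyapunov function would allow a gain of only $\delta^2$.

**Step 3 (Obtaining a barrier):** At radius $r$, one cycle takes time $1/r$, so $\delta^2=\alpha/r^3$. The damping in (4) removes a fraction $r^{p-2}$ of the energy per cycle. The gain therefore wins when $\alpha\gg r^{2p-1}$, which is the threshold from Step 1. The iterates can get below radius $r$ only by taking small steps, and small steps are slow. The extra coordinate $y$ rules out steps so large that this picture breaks down.

## 5 Conclusion and Future works

For smooth dynamics, $d>3/2$ and a fixed deterministic step-size sequence, the worst-case sample exponent of SA is $3d-5/2$. Three questions remain.

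- Our examples approach this exponent as $\theta\to0$. We do not know whether a single polynomial system attains it.
- We have not tried to minimize the dimension. It would be interesting to know the least dimension in which smooth systems can be slower than the smooth-Lyapunov rate.
- The lower bounds concern recursion (2). They do not cover step sizes that depend on the observations or on a known horizon, or algorithms that estimate a model of $F$.

## References

[1] H. H. Nguyen and S. T. Maguluri, "Stochastic approximation for nonlinear discrete stochastic control: Finite-sample bounds," arXiv:2304.11854.

[2] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, 1951.

[3] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, 2008.

[4] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

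[5] Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam, "Finite-sample analysis of stochastic approximation using smooth convex envelopes," arXiv:2002.00874.

[6] Z. Chen and S. T. Maguluri, "Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework," arXiv:2605.31309.

[7] Y. Yu, M. Banerjee and Y. Ritov, "The root finding problem revisited: Beyond the Robbins–Monro procedure," arXiv:2508.17591.

[8] A. Dieuleveut, A. Durmus and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, 2020.

[9] Y. Zhang, D. Huo, Y. Chen and Q. Xie, "Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA," arXiv:2404.06023.

[10] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922.

[11] D. R. Lamouri, D. Baudry and N. Gast, "The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes," arXiv:2609.20409.

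[12] J. Guckenheimer and P. Holmes, "Structurally stable heteroclinic cycles," *Math. Proc. Cambridge Philos. Soc.*, 1988.

[13] E. Stone and P. Holmes, "Random perturbations of heteroclinic attractors," *SIAM J. Appl. Math.*, 1990.

[14] Y. Bakhtin, "Noisy heteroclinic networks," *Probab. Theory Related Fields*, 2011.

[15] T. Tao, "Finite time blowup for an averaged three-dimensional Navier–Stokes equation," *J. Amer. Math. Soc.*, 2016.

[16] A. A. Ahmadi, M. Krstic and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," *IEEE CDC*, 2011.

[17] F. H. Clarke, *Optimization and Nonsmooth Analysis*, 1983.

[18] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, 1992.

## 6 Appendix

### 6.1 Proof of useful lemmas

The first lemma is the standard comparison between a recursion and its ODE [3, 4].

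**Lemma 1** (Tracking). *Let $H$ and $H_1$ be locally Lipschitz fields. Suppose that the flow $\varphi$ of $H$ exists up to time $T$ from every point of a compact set $\mathcal K$. Let $Y_i\in\mathcal K$ and*
$$Y_{l+1}=Y_l+\tau_l\,(H+\epsilon H_1)(Y_l)+e_l\quad(i\le l<k),\qquad t=\tau_i+\dots+\tau_{k-1}\le T .$$
*If $|\epsilon|$, all $\tau_l$ and all $\|e_i+\dots+e_l\|$ are at most a sufficiently small $\varepsilon$, then $\|Y_k-\varphi_t(Y_i)\|\le C\varepsilon$. The constants depend only on $H,H_1,\mathcal K,T$.*

*Proof.* Let $D_l$ be the error at step $l$. As long as the earlier errors are at most $1$, we have $D_k\le C\varepsilon+C\sum_{l<k}\tau_lD_l$. The discrete Gronwall inequality and induction give the claim. ∎

**Lemma 2** (Anti-concentration). *Let $u_{l+1}=a_lu_l+\sigma_l\eta_l$, where $a_l$ is $\mathcal F_l$-measurable and $\eta_l\sim\mathcal N(0,1)$ is independent of $\mathcal F_l$. Let $\sigma_l,\underline a_l>0$ be deterministic, and put $S^2=\sum_{l=i}^{j-1}\sigma_l^2\prod_{l<l'<j}\underline a_{l'}^2$. Then*
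$$\mathbb P\big(a_l\ge\underline a_l\text{ for all }i\le l<j,\ |u_j|\le t\ \big|\ \mathcal F_i\big)\le t/S .$$

*Proof.* Consider the recursion with coefficients $\underline a_l$. Let $f_l(x)$ be the probability that it ends in $[-t,t]$ when started from $x$ at step $l$. The end point is Gaussian with mean proportional to $x$, so $f_l$ is even and non-increasing in $|x|$. On $\{a_l\ge\underline a_l\}$ we therefore have
$$\mathbb E[f_{l+1}(u_{l+1})\mid\mathcal F_l]=f_l(a_lu_l/\underline a_l)\le f_l(u_l).$$
Iterating, the probability in question is at most $f_i(u_i)\le2t/(\sqrt{2\pi}S)$. ∎

### 6.2 Proof of Theorem 1

**Choice of coordinates.** Since $V$ decreases along the flow $\varphi$ of $F$, we have $\|\varphi_t(x)\|\le C\|x\|$ for $t\ge0$. Differentiating at $0$ shows that $e^{tJ}$ is bounded, where $J=DF(0)$. Thus $J$ is similar to the direct sum of a Hurwitz matrix and a skew-symmetric matrix. After a linear change of coordinates, which preserves our assumptions up to constants, $\langle Jx,x\rangle\le0$ for all $x$. By Assumption 3, on any fixed ball,
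$$\langle F(x)-F(x'),x-x'\rangle\le C(\|x\|+\|x'\|)\|x-x'\|^2.\tag{5}$$

**The envelope.** Let $R=V^{2/a}$. By the chain rule, $R\asymp\|x\|^2$, and every $g\in\partial R(x)$ satisfies $\|g\|\le C\|x\|$ and $\langle g,F(x)\rangle\le-C^{-1}\|x\|^{p+1}$. Define
$$M_\mu(x)=\min_{x'}\Big\{R(x')+\frac{\|x-x'\|^2}{2\mu}\Big\}.$$
Let $\hat x$ be a minimizer. Then $g=(x-\hat x)/\mu$ lies in $\partial R(\hat x)$, so $\|x-\hat x\|\le C\mu\|\hat x\|$. For small $\mu$ it follows that $\|x\|/2\le\|\hat x\|\le2\|x\|$ and
$$(1-C\mu)R\le M_\mu\le R .$$
With Assumption 4, this gives $M_\mu(\Pi x)\le M_\mu(x)$ for small $\mu$. Using $\hat x$ as a candidate in the minimum gives
$$M_\mu(x+e)\le M_\mu(x)+\langle g,e\rangle+\frac{\|e\|^2}{2\mu}.$$
For $x\in\mathcal B$, inequality (5) yields
$$\langle g,F(x)\rangle=\langle g,F(\hat x)\rangle+\mu^{-1}\langle x-\hat x,F(x)-F(\hat x)\rangle\le-C^{-1}\|x\|^{p+1}+C\mu\|x\|^3 .$$
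Finally, $M_{\mu'}\le(\mu/\mu')M_\mu$ whenever $\mu'\le\mu$.

**The one-iterate bound.** Let $r_k=(k+K)^{-\xi/(2p-1)}$ and $\mu_k=\bar\mu\,r_k^{p-2}$, where $\bar\mu$ is a small constant. Then
$$\mu_k\|x\|^3\le\bar\mu\big(r_k^{p+1}+\|x\|^{p+1}\big),\qquad \frac{\alpha_k^2}{\mu_k}\le C\alpha_kr_k^{p+1},\qquad \frac{\mu_k}{\mu_{k+1}}\le1+\frac1{k+K}.$$
Hence $m_k=\mathbb EM_{\mu_k}(x_k)\asymp\mathbb E\|x_k\|^2$ satisfies
$$m_{k+1}\le\Big(1+\frac1{k+K}\Big)\Big(m_k-C^{-1}\alpha_k\mathbb E\|x_k\|^{p+1}+C\alpha_kr_k^{p+1}\Big).\tag{6}$$

**Solving the recursion.** Put $q_k=\alpha_kr_k^{p-1}/\alpha$. Then $q_k\to0$, and $q_k\ge1/(k+K)$ because $\xi\le\xi_*$. For every $\Lambda>0$, Young's inequality gives $\|x\|^{p+1}\ge\Lambda r_k^{p-1}\|x\|^2-C_\Lambda r_k^{p+1}$. Taking $\Lambda$ large in (6), we obtain for all large $k$
$$m_{k+1}\le(1-3q_k)m_k+Cq_kr_k^2 .$$
Also $r_{k+1}^2\ge(1-q_k)r_k^2$. Induction gives $m_k\le C'r_k^2$ for a large $C'$. The finitely many initial indices are covered because $x_k\in\mathcal B$. ∎

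### 6.3 The deterministic system

Write $z=(s,b,\omega,u,v)$ and $\rho=\|z\|$. Direct calculation from (3) gives
$$\frac{d}{dt}\frac{\|X\|^2}2=\frac{\theta\,uvh}{10},\qquad \frac d{dt}\frac{\rho^2}2=\theta sh^2,\qquad \frac d{dt}(uv^2)=-3\theta s\,uv^2.\tag{7}$$
Since $Q$ is homogeneous, the direction $X/\|X\|$ follows the field $Q(X)-\langle X,Q(X)\rangle X$ on the unit sphere, at speed $\|X\|$. We call the flow of this field the *spherical flow*.

On the sphere put $\chi=uvh/10$ and $N=|u|v^2+h^2$. Then $N\le1$ and $|\chi|\le N/20$. Along the spherical flow,
$$\dot s/\theta=1-s^2-2bs-s\chi,\qquad \dot N/\theta=-(s+\chi)(3|u|v^2+2h^2)+2\chi .$$
It follows that
$$\operatorname{sgn}(s)\,\dot N/\theta\le-2\Big(\frac18-\frac1{20}\Big)N+\frac N{10}=-\frac N{20}\qquad\text{when }|s|\ge\frac18 .\tag{8}$$
When $|s|\le1/8$, the same formulas give $\dot s/\theta\ge1/2$ and $|\dot N|/\theta\le1$.

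**Proof of Proposition 1.** On the sphere define the Lipschitz function
$$\Psi=(N-2)\,\max\{-1,\min\{8s,1\}\}.$$
If $|s|>1/8$, then $\dot\Psi/\theta\le-N/20$ by (8). If $|s|<1/8$, then $\dot\Psi/\theta\le-4+1$. In both cases $\dot\Psi+\theta\chi\le0$. Now let
$$W(X)=\|X\|^2e^{2\Psi(X/\|X\|)},\qquad V(X,y)=W(X)+y^2 .$$
The function $V$ is locally Lipschitz, homogeneous of degree two and positive away from $0$. This gives the first two conditions of Assumption 2. Off a null set,
$$\langle\nabla W,Q\rangle=2W\|X\|(\theta\chi+\dot\Psi)\le0,\qquad \langle\nabla W,X\rangle=2W .$$
Hence $\langle\nabla V,F_\theta\rangle\le-2\|X\|^{p-1}W-2|y|^{p+1}\le-\gamma V^d$ for some $\gamma>0$. By continuity of $F_\theta$ and $V$, the inequality extends to all Clarke gradients. ∎

**Lemma 3** (Confinement). *For each $\varepsilon_1>0$ there are $V_0,\varepsilon_2>0$ with the following property. Start (1), with $F=F_\theta$, in $\{V\le V_0\}$. The iterates satisfy $\|x_k\|\le\varepsilon_1$ for as long as $\alpha_l\le\varepsilon_2$ at each step and $\|\sum\alpha_lw_l\|\le\varepsilon_2$ on each block of consecutive steps with $\sum\alpha_l\le2$.*

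*Proof.* Choose $V_0$ so that $\{V\le V_0\}$ lies in the ball of radius $\varepsilon_1/2$. The flow preserves this set, and at times in $[1,2]$ maps it into a compact subset of its interior. Apply Lemma 1 on successive blocks. ∎

Define the open cone
$$\mathcal C=\big\{X:\ s>\|X\|/2,\ \ \omega^2+u^2+v^2>\|X\|^2/4\big\}.$$
On $\mathcal C$ we have $\rho\le\|X\|\le\sqrt2\,\rho$.

**Lemma 4** (Trapping). *For small $\theta$ there are $T>0$ and a non-empty compact subset $\mathcal T$ of the sphere such that every spherical orbit from $\mathcal T$ stays in $\mathcal C$ during $[0,T]$ and lies in the relative interior of $\mathcal T$ at time $T$.*

*Proof.* The set $\{N=0\}$ is invariant, and $h=\chi=0$ on it. Eliminating $\omega^2$, we find there that
$$(\dot s,\dot b)=\theta f(s,b)+\theta\,(0,u^2+v^2),\qquad f(s,b)=(1-s^2-2bs,\ 3s^2+b^2-bs-1).$$
The field $f$ vanishes at $P=(1,1)/\sqrt3$. Its Jacobian there is $\frac1{\sqrt3}\begin{pmatrix}-4&-2\\5&1\end{pmatrix}$, which is Hurwitz. Choose a closed disc $D$ around $P$ and a time $T_0$ such that the orbits of $f$ from $D$ stay within $1/100$ of $P$ and lie in the interior of $D$ at time $T_0$. These choices do not depend on $\theta$. Put $T=T_0/\theta$.

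An orbit in $\{N=0\}$ has $u\equiv0$ or $v\equiv0$. The equation for $\omega$ therefore gives
$$\int_0^T(u^2+v^2)\,dt\le\Big|\int_0^T(v^2-2u^2)\,dt\Big|\le2+2T_0 .$$
By Gronwall's inequality, $(s,b)$ stays within $C\theta$ of the orbit of $\theta f$ during $[0,T]$, with $C$ independent of $\theta$. So, for small $\theta$, if $(s,b)$ starts in $D$, it stays at distance less than $1/50$ from $P$ and ends in the interior of $D$.

By compactness, the same holds for all orbits from
$$\mathcal T=\{(s,b)\in D,\ N\le N_0\}$$
when $N_0\in(0,1/100)$ is small enough. On these orbits $s>1/2$, so (8) gives $N(t)\le N_0e^{-\theta t/20}$. Finally, $\omega^2+u^2+v^2\ge1-(\sqrt{2/3}+1/50)^2-1/100>1/4$. ∎

### 6.4 The energy gained from noise

From now on the noise is standard Gaussian. Let
$$\mathcal G=\{X\in\mathcal C:1\le\rho\le3\},\qquad c_0=5^{-p-2}.$$
On $\mathcal G$ we have $\|X\|\le5$, $s>1/2$ and $\omega^2+u^2+v^2>1/4$. The next lemma is the main estimate.

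**Lemma 5.** *Fix $\nu\in(0,1)$. Let $\theta$ be small in terms of $p,\nu$, and let $r$ be small in terms of $p,\nu,\theta$. Suppose that*
$$\sum_{l=i}^{j-1}\alpha_l\ge c_0r^{1-p},\qquad \sum_{l=i}^{j-1}\alpha_l^2\le r^{2+\nu},\qquad j-i\le r^{-(3p-2)+\nu}.$$
*Then the unprojected recursion (1), with $F=F_\theta$, satisfies*
$$\mathbb P\Big(X_l\in r\mathcal G\text{ for all }i\le l\le j,\ \ \sum_{l=i}^{j-1}\alpha_lh_l^2\le r/\theta\ \Big|\ \mathcal F_i\Big)\le\exp(-r^{-\nu/5}).$$

*Proof.* In this proof $C$ depends only on $p$, and $s,b,\omega,u,v,h$ denote the coordinates of $Y_k=X_k/r$. Put $\tau_k=r\alpha_k$, $\sigma_k=\alpha_k/r$ and $\epsilon_k=r^{p-2}\|Y_k\|^{p-1}$. Then
$$Y_{k+1}=Y_k+\tau_k\big(Q(Y_k)-\epsilon_kY_k\big)+\sigma_kw_k,$$
where we keep the first six coordinates of $w_k$. We have $\tau_k\le r^2$ and $\sum\sigma_k^2\le r^\nu$.

Let $\zeta$ be the first index $k\ge i$ with $Y_k\notin\mathcal G$. Before $\zeta$, $\epsilon_k\to0$ uniformly as $r\to0$. The coordinates $u$ and $v$ obey recursions of the form in Lemma 2, with coefficients
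$$a_k^u=1+\tau_k(2\omega_k-\theta s_k-\epsilon_k),\qquad a_k^v=1-\tau_k(\omega_k+\theta s_k+\epsilon_k).$$

**Cells and windows.** The *duration* of a block of steps is its sum of $\tau_k$. Put
$$L=\log(1/r),\qquad \Delta=10^{-5},\qquad m=\lceil60pL/\Delta\rceil .$$
Cut $[i,j)$ into consecutive *cells* of duration between $\Delta$ and $2\Delta$. Group these into *windows* of $9m$ cells, discarding any remainder. There are at least $r^{2-p}/(CL)$ windows. At least half of them contain at most $CLr^{-2p+\nu}$ steps, and we call these *noisy*. By Cauchy–Schwarz, every cell of a noisy window satisfies
$$\sum_{\text{cell}}\sigma_k^2=r^{-4}\sum_{\text{cell}}\tau_k^2\ge\frac{r^{2p-4-\nu}}{CL}\ge\delta^2,\qquad \delta:=r^{p-2-\nu/3}.\tag{9}$$
Note that $\delta\ge r^p$, and that $\delta\le1$ because $\sum\sigma_k^2\le r^\nu$.

Fix a noisy window $[k_-,k_+)$ and call its middle $7m$ cells *inner*. In parts (a)–(d) we condition on $\mathcal F_{k_-}$ and assume $\zeta>k_-$. Put
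$$\eta=\mathbb P(\zeta\le k_+)+r^p .$$

**(a) The cost of stopping.** On $\{\zeta\le k_+\}$ we have $\|Y_\zeta\|\le6+\max_k\sigma_k\|w_k\|$, with the maximum taken over the window. There are polynomially many steps in $1/r$, and $\sigma_k\le r^{\nu/2}$. Gaussian tails therefore give
$$\mathbb E\big[1+\|Y_\zeta\|^4;\ \zeta\le k_+\big]\le C\eta .\tag{10}$$

The noise coordinates are independent. So for $k<\zeta$, Jensen's inequality gives
$$\mathbb E\big[|u_{k+1}|v_{k+1}^2\mid\mathcal F_k\big]\ge a_k^u(a_k^v)^2\,|u_k|v_k^2\ge e^{-16\theta\tau_k}|u_k|v_k^2 .$$
Here the terms in $\omega_k$ cancel to first order in $\tau_k$. Similarly, $\mathbb E[u_{k+1}^2v_{k+1}^2\mid\mathcal F_k]\ge e^{-C\tau_k}u_k^2v_k^2$.

Let $(f,\lambda)$ be either $(|u|v^2,16\theta)$ or $(u^2v^2,C)$. Let $k'\le k''$ be stopping times in the window, separated by duration at most $D$. Optional stopping at $\min(k'',\zeta)$ and (10) give
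$$\mathbb E[f(Y_{k''});k''<\zeta]\ge e^{-\lambda D}\,\mathbb E[f(Y_{k'});k'<\zeta]-C\eta .\tag{11}$$

**(b) Both bursts occur.** Let $\mathcal E$ be the event on which all of the following hold:

- $\zeta>k_+$;
- $\|\sum\sigma_kw_k\|\le1/100$ on every block of consecutive steps in the window;
- there is no run of $m$ consecutive cells throughout which $\omega\ge1/8$, and none throughout which $\omega\le-1/8$.

If $k<\zeta$ and $\omega_k\ge1/8$, then $a_k^u\ge1+\tau_k/10$. Apply Lemma 2 to $u$ on a run of $m$ cells, with $t=5$. By (9),
$$S\ge\delta e^{(m-1)\Delta/20}\ge r^{-2p}/C .$$
The same argument applies to $v$ when $\omega\le-1/8$. A union bound over the $O(L)$ runs, together with the Gaussian maximal inequality, gives $\mathbb P(\mathcal E^c)\le\eta$.

We claim that, on $\mathcal E$, every run of $3m$ cells contains an index with $|u|\ge1/8$ and an index with $|v|\ge1/8$.

Suppose that $|u|<1/8$ throughout such a run. Whenever $|\omega|\le1/4$ we have $u^2+v^2>3/16$, and hence $v^2-2u^2>9/64$. For small $\theta$ and $r$, the drift of $\omega$ in this band is therefore at least $1/8$ per unit duration. The first $m$ cells contain an index with $\omega>-1/8$. By the bound on the noise, $\omega$ then exceeds $1/4$ within duration $5$, and it cannot fall below $1/8$ later in the run. Thus $\omega\ge1/8$ on the last $m$ cells, contrary to the definition of $\mathcal E$.

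If instead $|v|<1/8$ throughout, the drift of $\omega$ in the band is at most $-1/8$, and the symmetric argument applies. This proves the claim.

**(c) The product $u^2v^2$ is large on average.** Let $k_1$ be the first index in the first $3m$ inner cells with $|v|\ge1/8$. If there is none, take the last index of those cells. Let $[k_2,k_3)$ be the cell after the one containing $k_1$. The drift of $v$ has modulus at most $100$ on $\mathcal G$. So on $\mathcal E$,
$$|v_{k_3}|\ge1/8-400\Delta-1/100\ge1/10 .$$
Apply Lemma 2 on $[k_2,k_3)$ with $\underline a_k=1-20\tau_k$. By (9), $S\ge\delta/2$, so $\mathbb P(k_3<\zeta,\ |u_{k_3}|\le\delta/8)\le1/4$. Therefore
$$\mathbb E\big[|u_{k_3}|v_{k_3}^2;\ k_3<\zeta\big]\ge\delta/C-C\eta .$$

Let $k_4$ be the first index $k\ge k_3$ with $|u_k|\ge1/8$, capped at the end of inner cell number $6m+1$. By (b), $|u_{k_4}|\ge1/8$ on $\mathcal E$. Inequality (11), with $f=|u|v^2$ and $D=CL$, now gives
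$$\mathbb E\big[u_{k_4}^2v_{k_4}^2;\ k_4<\zeta\big]\ge\delta r^{C\theta}/C-C\eta .$$

For $t\in[0,\Delta)$, let $k(t)$ be the index with $\sum_{l=k_4}^{k(t)-1}\tau_l\le t<\sum_{l=k_4}^{k(t)}\tau_l$. It is a stopping time and lies in an inner cell. Apply (11) with $f=u^2v^2$ between $k_4$ and $k(t)$, and integrate over $t$. The result is
$$\mathbb E\sum_{k\text{ inner},\ k<\zeta}\tau_ku_k^2v_k^2\ge\delta r^{C\theta}/C-C\eta .\tag{12}$$

**(d) The coordinate $h$ responds.** Put $\Gamma_k=u_kv_kh_k$. For $k<\zeta$, independence of the noise coordinates gives
$$\mathbb E[\Gamma_{k+1}\mid\mathcal F_k]=a_k^ua_k^v\,u_kv_k\Big(\big(1-\tau_k(\theta s_k+\epsilon_k)\big)h_k+\frac{\theta\tau_k}{10}u_kv_k\Big).$$
Let $\psi_k=e^{-D_k}$, where $D_k$ is the duration between $k$ and the inner cells. Then $\psi_k=1$ on the inner cells, $\psi_{k_\pm}\le r^p$, and $|\log(\psi_{k+1}/\psi_k)|\le\tau_k$. Hence
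$$
\begin{aligned}
\mathbb E[\psi_{k+1}\Gamma_{k+1}\mid\mathcal F_k]-\psi_k\Gamma_k
&\ge\psi_k\tau_k\Big(\frac\theta{20}u_k^2v_k^2-C|u_kv_kh_k|\Big)\\
&\ge\psi_k\tau_k\Big(\frac\theta{40}u_k^2v_k^2-\frac C\theta h_k^2\Big).
\end{aligned}
$$
Sum over $k_-\le k<\min(k_+,\zeta)$ and take expectations. The left side telescopes, and it is at most $C\eta$ by (10). Define
$$Z=\sum_{k_-\le k<\min(k_+,\zeta)}\tau_kh_k^2+\mathbf 1\{\zeta\le k_+\}.$$
Using (12), we obtain $\mathbb EZ+r^p\ge\theta^2\delta r^{C\theta}/C$. Choose $\theta$ so that $C\theta<\nu/12$. For small $r$,
$$\mathbb E[Z\mid\mathcal F_{k_-}]\ge r^{p-2-\nu/4}.\tag{13}$$
This also holds when $\zeta\le k_-$, since then $Z=1\ge\delta$.

**(e) Summing over windows.** Each $Z$ is $\mathcal F_{k_+}$-measurable and lies in $[0,CL]$. Use $e^{-t}\le1-t/2$ on $[0,1]$, and apply (13) to the noisy windows in turn. This gives
$$\mathbb E\Big[\exp\Big(-\frac{\sum Z}{CL}\Big)\ \Big|\ \mathcal F_i\Big]\le\exp\Big(-\frac{r^{-\nu/4}}{C'L^2}\Big).$$
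On the event in the lemma, $\zeta>j$ and $\sum Z\le1/\theta$. Markov's inequality finishes the proof. ∎

### 6.5 The barrier

We return to the unscaled coordinates. Fix $\kappa>0$ and put $r_i=i^{-\kappa}$. Let $j(i)$ be the least $j$ with $\sum_{l=i}^{j-1}\alpha_l\ge c_0r_i^{1-p}$. If there is none, put $j(i)=\infty$ and $r_\infty=0$.

**Proposition 2.** *Fix $\nu\in(0,1)$, and let $\theta$ be small enough for Lemmas 4 and 5. Suppose that for all large $i$:*

- *(S1) $\sum_{i\le l<j(i)}\alpha_l^2\le r_i^{2+\nu}$;*
- *(S2) if $r_{j(i)}>r_i/2$, then $j(i)-i\le r_i^{-(3p-2)+\nu}$.*

*Then, for any initial point and any admissible $\Pi$, there is $k_0$ such that with positive probability $X_k\in\mathcal C$ and $\rho_k\ge r_k$ for all $k\ge k_0$.*

*Proof.* We first choose $\varepsilon_1<r_*$ small, then $V_0$ from Lemma 3, and then $k_0$ large.

**The starting set.** The set
$$\{V<V_0,\ \ X/\|X\|\in\operatorname{int}\mathcal T,\ \ \rho>2r_{k_0}\}$$
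is open and non-empty, and it lies in the ball of radius $r_*$. Gaussian noise has full support, so $x_{k_0}$ lies in this set with positive probability. Condition on such a point and run the unprojected recursion from it.

**The good event.** Let $w^z_l$ denote the first five coordinates of $w_l$. For every $i\ge k_0$, require that for all finite $k$ with $i<k\le j(i)$,
$$\Big\|\sum_{l=i}^{k-1}\alpha_lw_l\Big\|\le r_i^{1+\nu/4},\qquad\Big|\sum_{l=i}^{k-1}\alpha_l\langle z_l,w_l^z\rangle\mathbf 1\{\rho_l\le3r_i\}\Big|\le r_i^{2+\nu/4}.\tag{14}$$
By (S1) and the maximal inequality for martingales with conditionally Gaussian increments, this fails with probability at most $C\exp(-r_i^{-\nu/2}/C)$.

When $r_{j(i)}>r_i/2$, Lemma 5 applies with $r=r_i$ and $j=j(i)$. For these $i$ we also require that the event in that lemma does not occur. The failure probabilities are summable in $i$. So for large $k_0$, all the requirements hold with probability at least $1/2$. We work on this event.

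By Lemma 3, $\|x_k\|\le\varepsilon_1$ for all $k\ge k_0$. The projected and unprojected recursions therefore coincide.

**The direction is trapped.** Let $k_*$ be the first index $k\ge k_0$ with $\rho_k<r_k$, or $\infty$ if there is none. Suppose that $k_0\le i<k_*$ and $X_i/\|X_i\|\in\mathcal T$. The sequence $X_l/\|X_i\|$ has the form in Lemma 1, with
$$H=Q,\qquad \tau_l=\alpha_l\|X_i\|,\qquad \epsilon=\|X_i\|^{p-2}\le\varepsilon_1^{p-2}.$$
By (14), its noise sums up to index $j(i)$ are at most $r_i^{\nu/4}$.

During spherical time $T$, the norm of a solution of (3) changes by a bounded factor, by (7). So spherical time $T$ corresponds to a bounded time for $Q$. In the recursion it takes $\sum\alpha_l\le C/r_i$, which is less than $c_0r_i^{1-p}$ because $p>2$.

Lemmas 1 and 4 now show that $X_l$ stays in $\mathcal C$ until its direction lies in $\mathcal T$ again. If the remaining step sizes have too small a sum to complete this block, $X_l$ stays in $\mathcal C$ forever. By induction, $X_k\in\mathcal C$ for all finite $k$ with $k_0\le k\le k_*$.

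**The barrier is not crossed.** Suppose that $k_*<\infty$. Let $i$ be the last index before $k_*$ with $\rho_i\ge2r_i$, and write $r=r_i$ and $j=j(i)$. Then $\rho_l<2r_l\le2r$ for $i<l\le k_*$. Moreover $\rho_i\le3r$, because $\|X_{i+1}-X_i\|\le C\alpha_i\rho_i+r^{1+\nu/4}$.

By (7),
$$\rho_{l+1}^2\ge\rho_l^2+2\alpha_l\big(\theta s_lh_l^2-\|X_l\|^{p+1}\big)+2\alpha_l\langle z_l,w_l^z\rangle .$$
Sum this from $i$ up to any $k\le\min(j,k_*)$. Since $\|X_l\|\le5r$, the damping terms total at most $2(5r)^{p+1}(c_0r^{1-p}+r)=(2/5+o(1))r^2$. The noise terms total $o(r^2)$ by (14). Hence
$$\rho_k^2\ge3r^2+2\theta\sum_{l=i}^{k-1}\alpha_ls_lh_l^2\qquad\text{for }i\le k\le\min(j,k_*).\tag{15}$$

As $\rho_{k_*}<r$, this forces $j<k_*$. It also shows that $X_l\in r\mathcal G$ for $i\le l\le j$. From $\sqrt3\,r\le\rho_j<2r_j$ we get $r_j>r/2$. Finally, (15) with $\rho_j^2<4r^2$ and $s_l>r/2$ gives $\sum_{l=i}^{j-1}\alpha_lh_l^2\le r/\theta$. This is the event of Lemma 5, which we excluded. Thus $k_*=\infty$. ∎

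### 6.6 Proof of the lower bounds

**Proof of Theorem 2.** Since $\beta>2/(3p-2)$, we can choose $\kappa>0$ and $\nu\in(0,1)$ with
$$\kappa(3p-2-\nu)>1,\qquad \kappa(2+\nu)<\beta .$$
Take $\theta$ as in Proposition 2, and suppose that $\mathbb E\|x_k\|^2=O(k^{-\beta})$. We verify (S1) and (S2). Proposition 2 then gives $\mathbb E\|x_k\|^2\ge k^{-2\kappa}/C$ for large $k$, which is a contradiction.

If $r_{j(i)}>r_i/2$, then $j(i)<2^{1/\kappa}i\le r_i^{-(3p-2)+\nu}$ for large $i$. This is (S2).

For (S1), put $q=r_i^{1+\nu/2}$. By Markov's inequality,
$$\sup_{l\ge i}\mathbb P(\|x_l\|\ge q/10)\to0\qquad\text{as }i\to\infty .\tag{16}$$
For large $i$, it follows that $\alpha_l\le q$ for all $l\ge i$. Otherwise the point before projection would have norm at least $q$ with probability at least $\mathbb P(|\mathcal N(0,1)|\ge1)>0.3$. By admissibility, so would $x_{l+1}$.

Suppose that (S1) fails at a large $i$. Take the least $k\le j(i)$ with $\sum_{l=i}^{k-1}\alpha_l^2>q^2$. This sum is at most $2q^2$. Consider three events.

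- The last coordinate of $\sum_{l=i}^{k-1}\alpha_lw_l$ has modulus at least $q$. This has probability greater than $0.3$.
- All partial sums of $\sum_{l=i}^{k-1}\alpha_lw_l$ have norm at most $10q$. By Doob's inequality, this fails with probability at most $0.14$.
- $\|x_i\|\le q/10$. This fails with probability $o(1)$.

All three hold with probability at least $0.1$. In that case Lemma 3 shows that $\Pi$ does not act between $i$ and $k$. By induction, $|y_l|\le11q$ there, since the accumulated drift of $y$ is at most
$$(11q)^p\,(c_0r_i^{1-p}+q)=o(q).$$
Hence $|y_k|\ge q-q/10-o(q)$. This contradicts (16) and proves (S1). ∎

**Proof of Theorem 3.** Let $\xi'=\min(\xi,\xi_*)$ and $\kappa=\xi'/(2p-1-2\nu)$. Choose $\nu\in(0,1)$, depending only on $p$ and $\varepsilon$, so that $3\nu<p-2$ and $2\kappa\le2\xi'/(2p-1)+\varepsilon$. Note that $\kappa<1$.

The step sizes decrease, and $\alpha_i\le Cr_i^{2p-1-2\nu}$. Therefore
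$$\sum_{i\le l<j(i)}\alpha_l^2\le\alpha_i\,(c_0r_i^{1-p}+\alpha_i)\le Cr_i^{p-2\nu},$$
which gives (S1). If $r_{j(i)}>r_i/2$, then $j(i)\le Ci$, and so
$$j(i)-i\le C\min\{i,\ r_i^{1-p}i^{\xi}\}\le Cr_i^{-(3p-2)+2\nu}.$$
In the last step we use the second term of the minimum if $\xi\le\xi_*$, and the first otherwise. This gives (S2).

By Proposition 2, with positive probability $s_k\ge r_k/2$ for all $k\ge k_0$. We may also require that the first $k_0$ iterates are bounded by a large constant, and the probability remains positive. On this event the first coordinate of $\bar x_k$ is at least
$$\frac{(k-k_0)r_k/2-C}{k}\ge \frac{r_k}4$$
for large $k$. Both mean-square errors are thus at least $k^{-2\kappa}/C$. ∎

**Proof of Corollary 1.** Since $1/p>2/(3p-2)$, we may take $\theta\le\theta_0(d,1/p)$ in Theorem 2. Suppose that $U$ exists, and put $U_t(X)=e^{2t}U(e^{-t}X,0)$. On each compact set and for large $t$, these functions have uniformly Lipschitz gradients, are uniformly comparable to $\|X\|^2$, and satisfy
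$$\langle\nabla U_t,Q\rangle\le Ce^{-(p-2)t}.$$
By Arzelà–Ascoli, the averages $T^{-1}\int_T^{2T}U_t\,dt$ converge locally in $C^1$ along a sequence $T\to\infty$. The limit $\bar U$ is homogeneous of degree two, because a fixed shift of $t$ changes the average by $O(1/T)$. It has a Lipschitz gradient, is comparable to $\|X\|^2$, and satisfies $\langle\nabla\bar U,Q\rangle\le0$.

Then $\tilde V=\bar U+y^2$ has a Lipschitz gradient, and $\langle\nabla\tilde V,F_\theta\rangle\le-C^{-1}\|x\|^{p+1}$. Let $\Pi$ rescale points outside the unit ball to a sphere small enough that $\tilde V$ decreases. This map is admissible.

Take $x_0=0$, $r_k=(k+1)^{-1/(2p)}$ and $\alpha_k=r_k^{p+1}$. Then $m_k=\mathbb E\tilde V(x_k)$ satisfies (6) with $K=1$, and $\alpha_kr_k^{p-1}=1/(k+1)$. The last part of Section 6.2 gives $\mathbb E\|x_k\|^2=O(k^{-1/p})$. This contradicts Theorem 2. ∎
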